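# A NECESSARY AND SUFFICIENT CONDITION FOR WEAK CONVERGENCE ON THE WHOLE HALF-LINE OF THE UNCONDITIONAL NPMLE FROM RIGHT CENSORED PREVALENT COHORT DATA

Claude

*Autonomous unpublished manuscript*

Survival times recorded on a prevalent cohort with constant incidence are length-biased and informatively censored. Asgharian and Wolfson [*Ann. Statist.* **33** (2005) 2109–2131] gave the asymptotic theory of the unconditional NPMLE of the length-biased distribution for bounded lifetimes, on an interval determined by the censoring distribution. We find exactly when their conclusions hold on the whole half-line. For every continuous lifetime distribution, and every censoring distribution that allows some follow-up, one explicit series decides whether the NPMLE converges weakly and whether it is uniformly root-$k$ consistent, $k$ being the sample size. When it lacks either property, so does every regular estimator. If the censoring time has finite mean and the incident-case survival function $S_U$ has a Pareto-type tail, weak convergence holds if and only if $t^{3/2}S_U(t)\log t\to0$. For tails of order $t^{-\gamma}$, $1<\gamma\le3/2$, the minimax rate in the uniform norm is $(\log k/k)^{(2\gamma-1)/(2\gamma+1)}$, and the NPMLE attains it.

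*Key words and phrases.* Prevalent cohort, length-biased sampling, informative censoring, NPMLE, weak convergence, series test, minimax rate.

## 1. Introduction

A prevalent cohort study recruits subjects who already have a disease, ascertains their dates of onset and follows them until failure or censoring. If onsets occur at a constant rate, the lifetimes of the recruits have the length-biased distribution $G$. Its unconditional nonparametric maximum likelihood estimator (NPMLE), $\widehat G$, is the starting point for efficient inference about survival from onset [3].

Vardi [16] derived this estimator. Vardi and Zhang [17] established its weak convergence on the whole half-line under multiplicative censoring, where the chance of observing a failure does not depend on the lifetime. Asgharian and Wolfson [4] treated prevalent cohort sampling itself. For a sample of size $k$ they obtained the almost sure rate $\sqrt{\log\log k/k}$, weak convergence and efficiency on $[0,t]$, assuming that $G$ has bounded support and that

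$$\Big(\frac2{\alpha(t)}-\frac1{1-\beta}\Big)\beta<1.$$

Here $\alpha(t)$ is the probability that a lifetime of length $t$ is uncensored, and $\beta$ is the probability of censoring at recruitment. The condition forces $\beta<1/2$.

Later work includes the strong approximations of Asgharian, Carone and Fakoor [2] and the estimation of incidence by Addona, Asgharian and Wolfson [1], both for bounded lifetimes. Qin, Ning, Liu and Shen [11] developed full likelihood methods, and Shariati, Doosti, Fakoor and Asgharian [12] constructed uniform confidence bands. The passage to the whole line has been studied closely for the Kaplan–Meier estimator [5, 6]. For $\widehat G$ we know of no necessary condition, nor of an example in which weak convergence fails.

The difficulty is that, with finite follow-up, $\alpha(t)\to0$ as $t\to\infty$. Long survivors are recruited, but their failures are rarely seen. We measure the effect by a series $\Sigma(\lambda)$, defined in (2.5), and show that exactly one of three situations occurs:

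(i) $\Sigma(\lambda)<\infty$ for all $\lambda>0$. Then $\sqrt k(\widehat G-G)$ converges weakly, in the uniform norm on $[0,\infty)$, to the efficient Gaussian limit. The uniform error has sub-Gaussian tails at every sample size and is $O(\sqrt{\log\log k/k})$ almost surely.

(ii) $\Sigma(\lambda)<\infty$ for some but not all $\lambda$. The two error bounds remain true, but weak convergence fails.

(iii) $\Sigma(\lambda)=\infty$ for all $\lambda$. Then $\sqrt k\|\widehat G-G\|_\infty\to\infty$ in probability.

The negative conclusions in (ii) and (iii) apply to every regular estimator. Situation (i) covers all incident-case lifetimes with finite variance, however heavy the censoring, and so contains the setting of [4]. All three situations arise in a study with a fixed follow-up period.

Like [4] and [17], we start from an exact equation for the estimation error. We do not bound the norm of an inverse operator, however. We keep the inequality part of the likelihood conditions, as is customary for interval censored data [7], and write the score equation as a system for two monotone functions. The sign structure of this system allows the error to be bounded locally, on the correct scale. The resulting test is similar in form to the Chibisov–O'Reilly test for weighted empirical processes [10].

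The paper is arranged as follows. Section 2 describes the model and the series. Section 3 outlines the proofs and gives the master equations. Uniform consistency is treated in Section 4, weak convergence in Section 5, and efficiency, which also yields necessity, in Section 6. Section 7 evaluates the test and finds the minimax rate for heavy tails. Section 8 concludes.

## 2. Preliminaries, the likelihood and the series

### 2.1. Preliminaries

Let $F_U=1-S_U$ be the unbiased lifetime distribution on $(0,\infty)$, with finite mean $\mu$. Then $dG(x)=x\,dF_U(x)/\mu$. Put $\tau=\inf\{t:G(t)=1\}\le\infty$.

A recruited subject has lifetime $X\sim G$, current age $A$, which is uniform on $(0,X)$ given $X$, and residual lifetime $R=X-A$. The residual censoring time $C\in[0,\infty]$ has distribution function $F_C$ and is independent of $(A,R)$. We observe $k$ independent copies of $(A,R\wedge C,\delta)$, where $\delta=1\{R\le C\}$, and write $Z=A+R\wedge C$. Throughout we assume only that

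$$F_U\text{ is continuous}\qquad\text{and}\qquad P(C>0)>0.$$

Define

$$d\nu(x)=\frac{dG(x)}x,\qquad f(t)=\nu(t,\infty)=\frac{S_U(t)}\mu,$$

$$w(t)=E(C\wedge t),\qquad c(t)=t-w(t)=\int_0^tF_C(y)\,dy,\qquad \alpha(t)=\frac{w(t)}t.$$

The function $f$ is a bounded, continuous, nonincreasing probability density, so $tf(t)\to0$ at both ends of $(0,\tau)$. The function $w$ is positive, nondecreasing and concave on $(0,\infty)$. Hence $\alpha$ is nonincreasing and $w(2t)\le2w(t)$. Integrating over $A$ gives

$$P(\delta=1\mid X=x)=\frac{w(x)}x,\qquad P(Z\in dy,\delta=0\mid X=x)=\frac{dc(y)}x,\quad y<x.\tag{2.1}$$

The subdistributions $H_i(t)=P(Z\le t,\delta=i)$ therefore satisfy

$$dH_1=w\,d\nu,\qquad dH_0=f\,dc.\tag{2.2}$$

Let $H=H_0+H_1$, and let $H_{0k},H_{1k},H_k$ be the empirical counterparts. Almost surely all observed values of $Z$ lie in $(0,\tau)$.

Nondecreasing functions are identified with their measures. For a cadlag function $g$, we write $g_-$ for its left limit and $\|g\|_J$ for $\sup_J|g|$. Its increment over an interval $J$ is $\Delta_Jg$, so that $\Delta_{(s,t]}g=g(t)-g(s)$ and $\Delta_{[s,t]}g=g(t)-g(s-)$. We set $e^{-x/0}=0$ for $x>0$. The letter $K$ denotes a constant that may change from line to line. Weak convergence is in the space of bounded functions with the uniform norm, to a tight limit [15].

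### 2.2. The likelihood

As in [4], the NPMLE maximizes

$$\prod_{i=1}^kG\{Z_i\}^{\delta_i}\Big(\int_{[Z_i,\infty)}x^{-1}\,dG(x)\Big)^{1-\delta_i}\tag{2.3}$$

over all distributions on $(0,\infty)$. The maximizer $\widehat G$ exists, is unique and is concentrated on the observed values [16]. Define $\hat\nu$ and $\hat f$ from $\widehat G$ as above, and put

$$\hat c(t)=\int_{(0,t]}\frac{dH_{0k}}{\hat f_-},\qquad \hat w(t)=t-\hat c(t).$$

### 2.3. The series

Choose $t_0\in(0,\tau)$ so small that $F_U(t_0)\le\alpha(t_0)/3$, and let $t_j=2^jt_0$ for $j<0$. For $j\ge0$, let $t_{j+1}$ be the largest $t\in(t_j,2t_j]$ such that

$$\{t-t_j+w(t_j)\}\{S_U(t_j)-S_U(t)\}\le w(t_j)S_U(t).\tag{2.4}$$

For $j<0$, (2.4) also holds at $t=t_{j+1}$, since its left side is at most $2t_jF_U(t_0)\le2w(t_j)/3$ and $S_U(t_0)\ge2/3$. Thus, for every $j$, either $t_{j+1}=2t_j$ or (2.4) is an equality at $t_{j+1}$. Each $t_j$ is less than $\tau$. Moreover $t_j\uparrow\tau$, because neither alternative can persist near a limit smaller than $\tau$.

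With $I_j=(t_j,t_{j+1}]$, define

$$\sigma_j^2=\frac{G(I_j)}{\alpha(t_j)},\qquad \Sigma(\lambda)=\sum_{j\in\mathbb Z}\exp(-\lambda/\sigma_j^2).\tag{2.5}$$

Since $\sum_{j<m}\sigma_j^2\le1/\alpha(t_m)$, only the terms with $j\to+\infty$ affect convergence. It follows from Theorems 1 and 2 that the classification (i)–(iii) does not depend on $t_0$.

## 3. Asymptotics: general overview and master equations

Define

$$U_k=\sqrt k(\widehat G-G),\qquad a=\hat f-f,\qquad b=\hat w-w,\qquad e_i=H_{ik}-H_i,\qquad e=e_0+e_1.$$

Note that $\Delta_Ja=\nu(J)-\hat\nu(J)$ and $\Delta_Jb=c(J)-\hat c(J)$.

**Lemma 1 (Master equations).** *We have $0\le\hat w(t)\le t$ for all $t$, and*

$$\hat w\,d\hat\nu=dH_{1k},\qquad \hat f_-\,d\hat c=dH_{0k}.\tag{3.1}$$

*Consequently,*

$$w\,da=b\,d\hat\nu-de_1,\qquad f\,db=a_-\,d\hat c-de_0,\tag{3.2}$$

$$\widehat G-G=e-\hat c\,a+fb=e-ca+fb+ab.\tag{3.3}$$

*Proof.* See the Appendix. □

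The boundary conditions for (3.2) are $|b(t)|\le t$ and $a(t)\to0$ as $t\uparrow\tau$. Apart from noise, $a$ increases while $b>0$, and $b$ increases while $a>0$. Large errors of equal sign therefore persist to the right, and large errors of opposite sign persist to the left. Either possibility violates a boundary condition. Section 4 uses this to bound the error on each $I_j$, and Section 5 solves the linearized system. Section 6 shows that each $I_j$ contributes to the limit an independent Gaussian component of size $\sigma_j$.

The noise is controlled as follows. Let $t\in(0,\tau)$, $\eta,\kappa>0$ and $n\ge1$. Let $\Omega_n(t;\eta,\kappa)$ be the event that, for all $k\ge n$ and every interval $J$ with one endpoint at $t$ and the other in $(0,\tau)$,

$$\int_J\frac{dH_{0k}}{f+\eta}\le c(J)+\kappa,\qquad \int_J\frac{dH_{0k}}{f-\eta}\ge c(J)-\kappa,\tag{3.4}$$

$$\int_J\frac{dH_{1k}}{w+\kappa}\le\nu(J)+\eta,\qquad \int_J\frac{dH_{1k}}{w-\kappa}\ge\nu(J)-\eta.\tag{3.5}$$

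Each inequality is required only when its denominator is positive on $J$.

**Lemma 2.** $P\{\Omega_n(t;\eta,\kappa)\}\ge1-24e^{-n\eta\kappa/2}$.

*Proof.* See the Appendix. □

On this event, for the same intervals and either choice of sign, (3.1) gives

$$\pm a_->\eta\text{ on }J\quad\Longrightarrow\quad\pm\Delta_Jb\ge-\kappa,\tag{3.6}$$

$$\pm b>\kappa\text{ on }J\quad\Longrightarrow\quad\pm\Delta_Ja\ge-\eta.\tag{3.7}$$

For the lower signs, the denominators are positive because $\hat f\ge0$ and $\hat w\ge0$.

## 4. Uniform consistency of $\widehat G$

Let $g$ be cadlag, with $g(y)>m$. The *forward excursion* of $g$ above $m$ from $y$ is $J=(y,u]$, where $u=\inf\{z>y:g(z)\le m\}$. On it $g_-\ge m$, and $\Delta_Jg\le m-g(y)$. The *backward excursion* is the largest interval $J\ni y$ with right endpoint $y$ on which $g>m$. It satisfies $\Delta_Jg\ge g(y)-m$. In both cases we suppose that $g\le m$ somewhere on the relevant side of $y$.

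In Lemmas 3 and 4 and Proposition 1, $K$ is an absolute constant, and the conclusions hold simultaneously for all $k\ge n$.

**Lemma 3.** *Let $t\in(0,\tau)$ and $\eta,\kappa>0$.*

(a) *On $\Omega_n(t;\eta,\kappa)$, either $|a(t)|\le3\eta$ or $|b(t)|\le3\kappa$.*

(b) *If $\eta\le f(t)/50$, then $|a(t)|\le10\eta$ outside an event of probability at most $K\exp\{-n\eta^2w(t)/(2f(t))\}$.*

(c) *If $\eta\le f(t)/50$, then $f(t)|b(t)|\le10\eta t$ outside an event of probability at most $K\exp\{-n\eta^2t/(2f(t))\}$.*

*Proof.* (a) Suppose that $\pm a(t)>3\eta$ and $\pm b(t)>3\kappa$. Let $J$ be the forward excursion of $\pm a$ above $2\eta$ from $t$, so that $\pm\Delta_Ja<-\eta$. Applying (3.6) to the initial segments of $J$ gives $\pm b>2\kappa$ on $J$. This contradicts (3.7).

Suppose instead that $\pm a(t)<-3\eta$ and $\pm b(t)>3\kappa$. Let $J$ be the backward excursion of $\pm b$ above $2\kappa$ from $t$, so that $\pm\Delta_Jb>\kappa$. Applying (3.7) to $[y,t]$, $y\in J$, gives $\pm a_-<-2\eta$ on $J$. This contradicts (3.6).

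For the other two parts put $\rho=\eta/f(t)\le1/50$, and note that

$$\frac{1+\rho}{1-4\rho}\le1+6\rho,\qquad\frac{1-\rho}{1+4\rho}\ge1-5\rho.$$

(b) Work on $\Omega_n(t;\eta,\kappa)$ with $\kappa=\rho w(t)$. If $\pm a(t)>3\eta$, then $|b(t)|\le3\kappa$ by (a). On the forward excursion $J$ of $\pm a$ above $2\eta$, (3.6) gives $\pm b\ge-4\kappa$. Also $\kappa\le\rho w$ on $J$, and $\rho\nu(J)\le\eta$. For the upper and lower signs, respectively, (3.1) and (3.5) yield

$$\hat\nu(J)\le\frac{1+\rho}{1-4\rho}\{\nu(J)+\eta\}\le\nu(J)+8\eta,$$

$$\hat\nu(J)\ge\frac{1-\rho}{1+4\rho}\{\nu(J)-\eta\}\ge\nu(J)-6\eta.$$

Thus $\pm\Delta_Ja\ge-8\eta$, and $|a(t)|\le10\eta$.

(c) Work on $\Omega_n(t;\eta,\kappa)$ with $\kappa=\rho t$. If $\pm b(t)>3\kappa$, then $|a(t)|\le3\eta$. On the backward excursion $J$ of $\pm b$ above $2\kappa$, (3.7) gives $\pm a_-\le4\eta$. Also $\eta\le\rho f$ on $J$, and $\rho c(J)\le\kappa$. The calculation in (b), with (3.4) in place of (3.5), gives $\hat c(J)\ge c(J)-6\kappa$ for the upper sign and $\hat c(J)\le c(J)+8\kappa$ for the lower. Thus $\pm\Delta_Jb\le8\kappa$, and $|b(t)|\le10\kappa$. □

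**Lemma 4.** *Let $I=(s,t]$, where $t\le2s$ and $t<\tau$, and put $r=\nu(I)$. Suppose that $r\le f(t)$, that $0<\eta\le f(t)/50$, and that*

$$(t-s)r\le w(s)f(t)\qquad\text{or}\qquad r\le\eta.$$

*Then, outside an event of probability at most $K\exp[-n\eta^2\{t-s+w(s)\}/(12f(t))]$,*

$$\|a\|_I\le\max\{|a(s)|,|a(t)|\}+14\eta,\tag{4.1}$$

$$a(t)\le50\eta,\qquad a(s)\ge-50\eta.\tag{4.2}$$

*Proof.* Put $\rho=\eta/f(t)$, $\ell=\max\{c(I),w(s)\}$ and $\kappa=\rho\ell$. We have $t-s+w(s)=c(I)+w(t)\le3\ell$, and the hypotheses imply

$$\rho c(I)\le\kappa,\qquad \kappa r\le\eta\{w(s)+\kappa\}.\tag{4.3}$$

We work on $\Omega_n(s;\eta,\kappa)\cap\Omega_n(t;\eta,\kappa)$, which has the required probability.

*Step 1: comparison rules inside $I$.* Let $d\tilde c=dH_{0k}/f$ and $d\tilde\nu=dH_{1k}/(w+\kappa)$. For an initial segment $J$ of $I$, (3.4) gives

$$c(J)-2\kappa\le(1-\rho)\{c(J)-\kappa\}\le\tilde c(J)\le(1+\rho)\{c(J)+\kappa\}\le c(J)+3\kappa.$$

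Likewise $\nu(J)-3\eta\le\tilde\nu(J)\le\nu(J)+\eta$. The upper bound is (3.5). If $\kappa\ge w(s)$, the lower bound is trivial, since (4.3) then gives $r\le2\eta$. If $\kappa<w(s)$, it follows from (4.3) and

$$\tilde\nu(J)\ge\frac{w(s)-\kappa}{w(s)+\kappa}\{\nu(J)-\eta\}.$$

Taking differences, we obtain for every interval $J\subset I$

$$|\tilde c(J)-c(J)|\le5\kappa,\qquad|\tilde\nu(J)-\nu(J)|\le4\eta.\tag{4.4}$$

Hence, by (3.1),

$$\pm a_-\ge0\text{ on }J\quad\Longrightarrow\quad\pm\Delta_Jb\ge-5\kappa,\tag{4.5}$$

$$b\ge\kappa\text{ on }J\quad\Longrightarrow\quad\Delta_Ja\ge-4\eta,\tag{4.6}$$

$$b\le11\kappa\text{ on }J\quad\Longrightarrow\quad\Delta_Ja\le14\eta.\tag{4.7}$$

For (4.7), observe that $\hat\nu(J)\ge\theta\tilde\nu(J)$ with $\theta=\{w(s)+\kappa\}/\{w(s)+11\kappa\}$, and that $(1-\theta)r\le10\eta$ by (4.3).

*Step 2: proof of (4.1).* Let $m=\max\{|a(s)|,|a(t)|\}$, and suppose that $\pm a(y)=m+D$ with $y\in I$ and $D>0$. Both excursions of $\pm a$ above $m$ from $y$ lie in $I$. Over one of them $a$ rises by at least $D$, and over the other it falls by at least $D$. For either sign, (4.5) shows that $b\le b(y)+5\kappa$ on the former and $b\ge b(y)-5\kappa$ on the latter. If $b(y)\ge6\kappa$, then $D\le4\eta$ by (4.6). Otherwise $D\le14\eta$ by (4.7).

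*Step 3: proof of (4.2).* If $\ell=w(s)$, apply Lemma 3(b) at $s$ and at $t$. Since $f(s)\le2f(t)$, the additional exceptional probability is at most $K\exp\{-n\eta^2\ell/(4f(t))\}$.

Now let $\ell=c(I)$, and suppose that $a(t)>50\eta$. Then $|b(t)|\le3\kappa$ by Lemma 3(a). Let $J\ni t$ be the largest subinterval of $I$ on which $a>0$. By (4.5), $b\le8\kappa$ on $J$. By (4.7), $a$ rises by at most $14\eta$ over any subinterval of $J$. It follows that $J=I$ and $a_-\ge36\eta$ on $I$.

If instead $a(s)<-50\eta$, then $|b(s)|\le3\kappa$. Let $u=t\wedge\inf\{y>s:a(y)\ge0\}$. On $(s,u]$, (4.5) gives $b\le8\kappa$, and then (4.7) gives $a<-36\eta$. So $u=t$ and $a_-\le-36\eta$ on $I$.

In both cases Lemma 3(a) gives $|b(s)|,|b(t)|\le3\kappa$. Thus $|\hat c(I)-c(I)|\le6\kappa$, and (4.4) leads to

$$11\kappa\ge|\tilde c(I)-\hat c(I)|=\Big|\int_I\frac{a_-}f\,d\hat c\Big|\ge18\rho\{c(I)-6\kappa\}=18(1-6\rho)\kappa>15\kappa.$$

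This contradiction proves (4.2). □

The next lemma is deterministic. It is used where $f$ is too small for Lemma 4 to apply.

**Lemma 5.** *For every $y>0$,*

$$y\hat f(y)\le\max\{20H_k(y/2,2y],\ \tfrac23\cdot2y\hat f(2y)\}.$$

*Proof.* Suppose not, and put $h=H_k(y/2,2y]$. Then $h<y\hat f(y)/20$, and there is a first $u\in(y,2y]$ with $\hat f(u)\le\frac34\hat f(y)$. On $(y/2,u]$ we have $\hat f_-\ge\frac34\hat f(y)$. Since $\hat w(y/2)\ge0$, it follows that

$$\hat w(z)\ge\frac y2-\frac{4h}{3\hat f(y)}>\frac y4,\qquad z\in(y,u].$$

By (3.1), $\hat f(y)/4\le\hat\nu(y,u]\le4h/y<\hat f(y)/5$, which is impossible. □

Section 7 requires partitions other than that of Section 2.3. Let $(t_j)_{j\in\mathbb Z}$ increase strictly from $0$ to $\tau$, and put $I_j=(t_j,t_{j+1}]$ and $r_j=\nu(I_j)$. Call the partition *$\varepsilon$-admissible* if, for every $j$, we have $t_{j+1}\le2t_j$, $r_j\le f(t_{j+1})$, and

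$$(t_{j+1}-t_j)r_j\le w(t_j)f(t_{j+1})\qquad\text{or}\qquad t_jr_j\le\varepsilon.\tag{4.8}$$

Let $\mathcal I$ be $(0,T]$, $[T,\infty)$ or $(0,\infty)$, with $T=1$ in the last case. Let $\mathcal N$ index the intervals $I_j$ that meet $\mathcal I$, together with their neighbors, and let $\mathcal D=\mathcal I\cap\{2^iT:i\in\mathbb Z\}$. Define

$$s_j^2=\frac{t_j^2f(t_{j+1})}{t_{j+1}-t_j+w(t_j)},\qquad \Pi_{\mathcal I}(x)=\sum_{j\in\mathcal N}e^{-x/(12s_j^2)}+\sum_{y\in\mathcal D}e^{-x/(2yf(y))}.$$

**Proposition 1.** *Let the partition be $\varepsilon$-admissible. If $\mathcal I\ne(0,\infty)$, assume that $Tf(T)\ge400\varepsilon$. Then, outside an event of probability at most $K\Pi_{\mathcal I}(n\varepsilon^2)$,*

$$\sup_{y\in\mathcal I}\{y|a(y)|+|\widehat G(y)-G(y)|\}\le K(\varepsilon+\|e\|_{\mathcal I}).$$

*Proof.* Apply Lemma 4, with $\eta=\varepsilon/t_j$, to each $I_j$ with $j\in\mathcal N$ and $t_jf(t_{j+1})\ge50\varepsilon$. Apply Lemma 3(c), with $\eta=\varepsilon/y$, at each $y\in\mathcal D$ with $yf(y)\ge50\varepsilon$. Discard the exceptional events, whose total probability is as stated. Call $y\in\mathcal I$ *high* if $yf(y)\ge200\varepsilon$, and *low* otherwise.

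If $y\in I_j$ is high, then $t_if(t_{i+1})\ge yf(y)/4\ge50\varepsilon$ for $i=j-1,j,j+1$. By (4.2) for these three intervals, $|a|\le100\varepsilon/t_j$ at both ends of $I_j$. Then (4.1) gives

$$y|a(y)|\le228\varepsilon.\tag{4.9}$$

Let $m\le1$ be the supremum of $y\hat f(y)$ over the low points, and let $y$ be low. If $[y/2,y]\cap\mathcal I$ contains a high point, it contains a point $z$ with $zf(z)=200\varepsilon$. Then $y\hat f(y)\le2z\hat f(z)\le856\varepsilon$ by (4.9).

Otherwise $[y/2,2y]\subset\mathcal I$. Indeed, a left endpoint $T$ is high, so $T<y/2$. For a right endpoint $T$ we have $yf(T)\le yf(y)<Tf(T)/2$, so $2y<T$. Now $y/2$ is low, and (2.2) gives

$$H(y/2,2y]\le\{w(2y)+c(2y)\}f(y/2)=2yf(y/2)\le800\varepsilon.$$

Since $2yf(2y)\le400\varepsilon$, (4.9) shows that $2y\hat f(2y)\le\max\{m,628\varepsilon\}$. Lemma 5 therefore yields $m\le\max\{K(\varepsilon+\|e\|_{\mathcal I}),2m/3\}$. This proves the bound for $y|a(y)|$.

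At every $y\in\mathcal D$ we have $f(y)|b(y)|\le50\varepsilon$, either by Lemma 3(c) or because $|b(y)|\le y$. Since $\hat c(y)\le y$, (3.3) gives the bound for $\widehat G-G$ on $\mathcal D$. Any $z\in\mathcal I$ lies in $[y,2y]$ for some $y\in\mathcal D$. Integration by parts gives

$$\Delta_{(y,z]}(\widehat G-G)=ya(y)-za(z)+\int_y^za(u)\,du,$$

which is at most $3\sup_{u\in\mathcal I}u|a(u)|$ in absolute value. □

We return to the partition of Section 2.3, which by (2.4) is $\varepsilon$-admissible for every $\varepsilon$. If (2.4) is an equality at $t_{j+1}$, then $s_j^2=t_j^2r_j/w(t_j)\le\sigma_j^2$. If $t_{j+1}=2t_j$, then $s_j^2\le\int_{I_j}f$. Using $e^{-u}\le1/u$, we obtain

$$\Pi_{\mathcal I}(x)\le\sum_{j\in\mathcal N}e^{-x/(12\sigma_j^2)}+\frac{12}x\Big\{\sum_{j\in\mathcal N}\int_{I_j}f+\sum_{y\in\mathcal D}yf(y)\Big\}.\tag{4.10}$$

Since $yf(y)\le2\int_{y/2}^yf$, the expression in braces is at most $3$. It tends to zero for $\mathcal I=(0,T]$ as $T\downarrow0$. It also tends to zero for $\mathcal I=[T,\infty)$ as $T\uparrow\tau$, the last sum then being at most $Tf(T)+2\int_T^\infty f$.

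**Theorem 1.** *The relation $\|\widehat G-G\|_\infty=O_P(k^{-1/2})$ holds if and only if $\Sigma(\lambda)<\infty$ for some $\lambda>0$. In that case there is a constant $K$, depending on $F_U$ and $F_C$, such that*

$$P\Big(\sup_{k\ge n}\|\widehat G-G\|_\infty>\frac x{\sqrt n}\Big)\le Ke^{-x^2/K},\qquad n\ge1,\ x>0,\tag{4.11}$$

*and $\|\widehat G-G\|_\infty=O(\sqrt{\log\log k/k})$ almost surely.*

*Proof.* Necessity is contained in Theorem 3(c) below. Suppose that $\Sigma(\lambda)<\infty$, and take $\mathcal I=(0,\infty)$. By (4.10), $\Pi_{\mathcal I}(12\lambda)<\infty$. The $s_j$ are therefore bounded, and $\Pi_{\mathcal I}(x)\le\Pi_{\mathcal I}(12\lambda)e^{-(x-12\lambda)/K}$ for $x\ge12\lambda$.

The inequality $P(\sqrt n\|H_n-H\|_\infty>x)\le2e^{-2x^2}$ of [8] gives $E\exp(n\|H_n-H\|_\infty^2)\le3$. As $\|H_k-H\|_\infty$ is a reversed submartingale, Doob's inequality yields

$$P\Big(\sup_{k\ge n}\|e\|_\infty>x/\sqrt n\Big)\le3e^{-x^2}.$$

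Proposition 1 with $\varepsilon=x/\sqrt n$ now gives (4.11), after enlarging $K$. For the last assertion take $n=2^i$ and $x^2=2K\log i$, and apply the Borel–Cantelli lemma. □

## 5. Weak convergence of $U_k$

The limit is described by the homogeneous form of (3.2),

$$w\,d\phi=\psi\,d\nu,\qquad f\,d\psi=\phi\,dc.\tag{5.1}$$

For bounded $h$, let $Qh$ be the conditional expectation of $h(X)$ given the subject's data:

$$Qh=\delta h(Z)+\frac{1-\delta}{f(Z)}\int_Z^\infty h\,d\nu.$$

**Lemma 6.** *For each $t\in(0,\tau)$ there is a pair $(\phi_t,\psi_t)$ that solves (5.1) on $(0,t]$ and on $(t,\tau)$, and satisfies*

$$\phi_t(t+)-\phi_t(t)=f(t),\qquad\psi_t(t+)-\psi_t(t)=c(t),\tag{5.2}$$

$$|\phi_t|\le K_tf,\qquad|\psi_t|\le K_t(w\wedge1)\tag{5.3}$$

*for some constant $K_t$. The bounded function*

$$\chi_t=1\{Z\le t\}-\delta\frac{\psi_t(Z)}{w(Z)}+(1-\delta)\frac{\phi_t(Z)}{f(Z)}$$

*equals $Qh_t$, where $h_t=1_{(0,t]}-\psi_t/w$, and*

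$$E(\chi_t\mid X)=1\{X\le t\}.\tag{5.4}$$

*Proof.* The measures $d\nu/w$ and $dc/f$ are nonnegative, atomless and locally finite on $(0,\tau)$. Picard iteration shows that (5.1) has a unique solution through any initial value, and that it depends linearly on that value.

The solution with $(\phi,\psi)(s)=(1,0)$ has nonnegative, nondecreasing components to the right of $s$, so $0\le\psi\le\phi c/f$ there. Rescale it to be a unit vector at $t_0$, and let $s\downarrow0$ along a sequence on which these vectors converge. We obtain a nonzero solution $(\phi_L,\psi_L)$ on $(0,\tau)$, with $\phi_L$ nonnegative and nondecreasing and $0\le\psi_L\le\phi_Lc/f$. The components cannot vanish together, so $\phi_L>0$.

Similarly, start from $(\phi,\psi)(T)=(0,-1)$, solve to the left and let $T\uparrow\tau$. This gives a solution $(\phi_R,\psi_R)$ with $-\psi_R$ positive and nonincreasing, and $0\le\phi_R\le|\psi_R|f/w$.

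Since $\phi_L\psi_R-\phi_R\psi_L<0$, we can meet (5.2) with a multiple of the first solution on $(0,t]$ and a multiple of the second on $(t,\tau)$. The bounds just obtained give (5.3), because $c\le w/\alpha(t)$ on $(0,t]$.

By (5.3), $\psi_t(0+)=0$ and $\phi_t(\tau-)=0$. Integrating (5.1) therefore gives

$$\int_y^\infty h_t\,d\nu=f(y)1\{y\le t\}+\phi_t(y),\qquad\int_0^x\frac{\phi_t}f\,dc=\psi_t(x)-c(t)1\{x>t\}.$$

The first identity says that $Qh_t=\chi_t$. The second, with (2.1), gives

$$xE(\chi_t\mid X=x)=w(x)1\{x\le t\}+c(x\wedge t)-c(t)1\{x>t\}=x1\{x\le t\}.\qquad\square$$

Let $\mathbb G_k$ denote the empirical process of the observations, centered and scaled by $\sqrt k$.

**Lemma 7.** *The processes $U_k$ are asymptotically equicontinuous on each compact subinterval of $(0,\tau)$. For each $t\in(0,\tau)$,*

$$U_k(t)=\mathbb G_k\chi_t+o_P(1).$$

*Proof.* Fix $0<s<t<T<\tau$, and take norms over $[s,T]$. By (4.10), $\Pi_{(0,T]}(x)\to0$ as $x\to\infty$, with no condition on $\Sigma$. Proposition 1 and (3.3) thus give $\|a\|+\|b\|=O_P(k^{-1/2})$. For $J\subset(s,T]$, (3.2) implies

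$$|\Delta_Ja|\le\frac{\|b\|\{\nu(J)+2\|a\|\}}{w(s)}+\Big|\int_J\frac{de_1}w\Big|,\qquad|\Delta_Jb|\le\frac{\|a\|\{c(J)+2\|b\|\}}{f(T)}+\Big|\int_J\frac{de_0}f\Big|.$$

The measures $\nu$, $c$ and $H$ are atomless, and the last terms are empirical errors indexed by bounded Donsker classes. Hence $\sqrt k\,a$ and $\sqrt k\,b$ are asymptotically equicontinuous on $[s,T]$. By (3.3), so is $U_k$.

Write $(\phi,\psi)=(\phi_t,\psi_t)$. On each of $(s,t]$ and $(t,T]$, (3.2) and (5.1) give

$$d(a\psi-b\phi)=-\frac\psi w(de_1+b\,da)+\frac\phi f(de_0+a_-\,db).$$

Integrate over both intervals and use (5.2) and (3.3). With all integrals over $(s,T]$,

$$\begin{aligned}\widehat G(t)-G(t)={}&e(t)-\int\frac\psi w\,de_1+\int\frac\phi f\,de_0-\big[a\psi-b\phi\big]_s^T\\&+a(t)b(t)-\int\frac\psi w\,b\,da+\int\frac\phi f\,a_-\,db.\end{aligned}\tag{5.5}$$

The second line is $o_P(k^{-1/2})$, by a standard approximation. The function $g_k=\sqrt k\,b\psi/w$ is uniformly bounded in probability and asymptotically equicontinuous on each of the two intervals. Divide each into $N$ equal cells, and let $\omega_{k,N}$ be the largest oscillation of $g_k$ on a cell. Then

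$$\Big|\int g_k\,da\Big|\le\omega_{k,N}\{2f(s)+\|a\|\}+4N\|g_k\|\,\|a\|.$$

Let $k\to\infty$ and then $N\to\infty$. The other integral is treated in the same way, since the variation of $b$ on $[s,T]$ is at most $2T$.

It remains to let $s\downarrow0$ and $T\uparrow\tau$. For fixed $y\in(0,\tau)$ and $x>0$, and all large $k$, Lemma 3(b), (c) and (5.3) show that, with probability at least $1-Ke^{-x^2/2}$,

$$\sqrt k\,|a\psi-b\phi|(y)\le10K_tx\Big\{(w(y)\wedge1)\sqrt{f(y)/w(y)}+\sqrt{yf(y)}\Big\}.$$

The expression in braces tends to zero at both ends of $(0,\tau)$. Finally, $\sqrt k$ times the first three terms on the right of (5.5) differs from $\mathbb G_k\chi_t$ by a centered variable with variance at most $K_t^2P\{Z\notin(s,T]\}$. This also tends to zero. □

Let $U$ be the centered Gaussian process with

$$E\,U(s)U(t)=E\chi_s\chi_t-G(s)G(t),\qquad s,t\in(0,\tau),$$

and with $U=0$ outside $(0,\tau)$.

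**Theorem 2.** *The sequence $U_k=\sqrt k(\widehat G-G)$ converges weakly on $[0,\infty)$ if and only if $\Sigma(\lambda)<\infty$ for every $\lambda>0$, and the limit is then $U$. On $[0,T]$, $T<\tau$, it converges weakly to $U$ without this condition.*

*Proof.* Necessity is contained in Theorem 3(b) below. Lemma 7 gives convergence of the finite-dimensional distributions, and asymptotic equicontinuity on compact subintervals of $(0,\tau)$. For $x>0$, Proposition 1 with $n=k$ and $\varepsilon=x/\sqrt k$ gives

$$\limsup_{k\to\infty}P(\|U_k\|_{\mathcal I}>2Kx)\le K\Pi_{\mathcal I}(x^2)+\limsup_{k\to\infty}P(\sqrt k\|e\|_{\mathcal I}>x).$$

For $\mathcal I=(0,T]$ the right side tends to zero as $T\downarrow0$, by (4.10) and Donsker's theorem. For $\mathcal I=[T,\infty)$ it tends to zero as $T\uparrow\tau$, provided that $\Sigma(x^2/12)<\infty$.

Thus, for any $\varepsilon>0$, the index set can be divided into finitely many intervals on which $U_k$ oscillates by at most $\varepsilon$, with asymptotic probability at least $1-\varepsilon$. Together with finite-dimensional convergence, this implies weak convergence ([15], Theorems 1.5.4 and 1.5.6). □

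## 6. Asymptotic efficiency of $\widehat G$ and necessity of the conditions

Keep $F_C$ fixed. For bounded $h$ with $\int h\,dG=0$, let $dG_\theta=(1+\theta h)\,dG$. The likelihood ratio of one observation under $G_\theta$ is $1+\theta Qh$. The scores $Qh$ form a linear space, and (5.4) gives

$$E(\chi_t\,Qh)=E\{\chi_th(X)\}=\int_0^th\,dG=\frac{d}{d\theta}G_\theta(t).\tag{6.1}$$

Call a sequence of estimators $\tilde G$, each a distribution function, *regular* if the finite-dimensional laws of $\sqrt k(\tilde G-G_{1/\sqrt k})$ under $G_{1/\sqrt k}$ converge to limits that do not depend on $h$. No tightness of the process is assumed.

**Lemma 8.** *Let $I=(s,t]$, where $t\le2s$, $t<\tau$ and $r=\nu(I)>0$. There are an interval $B\subset I$ with $G(B)\ge sr/3$, and a function $h$ vanishing off $I$, such that $|h|\le1$, $h=1$ on $B$ and $\int h\,dG=0$. Moreover, $Qh=0$ unless $Z\in I$, and*

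$$E(Qh)^2\le2w(s)r+(t-s)r^2/f(t).$$

*Proof.* Divide $I$ into three consecutive intervals, open on the left and closed on the right, each of $\nu$-measure $r/3$. Let $B$ be the middle one. Their $\nu$-means satisfy $m_2=pm_1+(1-p)m_3$ for some $p\in(0,1)$. Give $h$ the values $-p$, $1$ and $-(1-p)$ on the three intervals. Then $\int h\,d\nu=0$ and $\int xh\,d\nu=0$. Hence $\int_y^\infty h\,d\nu$ vanishes for $y\notin I$, and it is bounded by $r$. The last assertion follows from (2.2). □

**Theorem 3.** *The NPMLE is regular. Let $\tilde G$ be any regular sequence of estimators.*

(a) *Each finite-dimensional limit law of $\sqrt k(\tilde G-G)$ is the convolution of the corresponding law of $U$ with a probability distribution.*

(b) *If $\Sigma(\lambda)=\infty$ for some $\lambda>0$, then $\sqrt k(\tilde G-G)$ does not converge weakly on $[0,\infty)$.*

(c) *If $\Sigma(\lambda)=\infty$ for all $\lambda>0$, then $\sqrt k\|\tilde G-G\|_\infty\to\infty$ in probability.*

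*Proof.* Regularity of $\widehat G$ follows from Lemma 7, (6.1) and Le Cam's third lemma. The function $\chi_t-G(t)=Q\{h_t-G(t)\}$ is itself a score, so by (6.1) it is the efficient influence function for $G(t)$. For a linear space of scores, the convolution theorem ([14], Theorem 25.20) states that every regular limit law has as a factor the centered normal law with the covariance of the efficient influence functions. This proves (a).

For each $j\ge0$ with $\sigma_j>0$, take $B_j$ and $h^{(j)}$ from Lemma 8 applied to $I_j$. Other indices are omitted from now on. By (2.4), $E(Qh^{(j)})^2\le3w(t_j)r_j$. Realize $U(t)$ as $\mathbb G\chi_t$, where $\mathbb G$ is the Brownian bridge associated with the law of one observation, and put

$$\xi_j=\frac{\mathbb G(Qh^{(j)})}{\{E(Qh^{(j)})^2\}^{1/2}}.$$

The denominator is positive by (6.1). The scores are centered and have disjoint supports, so the $\xi_j$ are independent standard normal variables. By (6.1), $\operatorname{Cov}(\Delta_{B_i}U,\xi_j)=0$ for $i\ne j$. For $i=j$ the covariance is a number $d_j>0$ with

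$$d_j^2=\frac{G(B_j)^2}{E(Qh^{(j)})^2}\ge\frac{t_j^2r_j}{27w(t_j)}\ge\frac{\sigma_j^2}{54}.$$

The family $(\Delta_{B_j}U-d_j\xi_j)_j$ is therefore independent of $(\xi_j)_j$.

Let $\tilde U$ have the finite-dimensional limit laws of $\sqrt k(\tilde G-G)$. By (a), the vector $(\Delta_{B_j}\tilde U)_{p\le j\le q}$ is distributed as $(d_j\xi_j)_{p\le j\le q}$ plus an independent vector. Shifting a centered normal variable cannot increase its probability of lying in $[-x,x]$. Also $P(|\xi_j|>z)\ge K^{-1}e^{-z^2}$ for $z\ge0$. Conditioning on the independent vector, we find

$$P\Big(\max_{p\le j\le q}|\Delta_{B_j}\tilde U|\le x\Big)\le\exp\Big\{-K^{-1}\sum_{j=p}^qe^{-54x^2/\sigma_j^2}\Big\}.\tag{6.2}$$

By the portmanteau theorem, the left side is an upper bound for

$$\limsup_{k\to\infty}P(\sqrt k\|\tilde G-G\|_\infty\le x/2).$$

Letting $q\to\infty$ proves (c).

For (b), note that the bounded functions $g$ with $\Delta_{B_j}g\to0$ form a closed set in the uniform norm. This set contains every realization of $\sqrt k(\tilde G-G)$, because the $B_j$ are disjoint. A weak limit would thus belong to it almost surely. But if $54x^2=\lambda$ and $\Sigma(\lambda)=\infty$, then (6.2) shows that, almost surely, $|\Delta_{B_j}\tilde U|>x$ for infinitely many $j$. □

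## 7. Light and heavy tails

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

**Corollary 1.** (a) *Situation* (i) *holds if $\int dG/\alpha<\infty$. In particular, it holds if $F_U$ has finite variance, or if $P(C=\infty)>0$.*

(b) *Let $EC<\infty$, and suppose that $F_U$ has a hazard rate of exact order $1/t$ as $t\to\infty$. Then* (i), (ii) *or* (iii) *holds according as*

$$\limsup_{t\to\infty}t^{3/2}S_U(t)\log t$$

*is zero, positive and finite, or infinite.*

(c) *Let $EC<\infty$. There is a continuous $F_U$, with finite moments of every order $p\in(0,2)$, for which* (iii) *holds.*

*Proof.* (a) We have $\lambda\Sigma(\lambda)\le\sum_j\sigma_j^2\le\int dG/\alpha$. For the special cases, use $1/\alpha(x)\le(1\vee x)/w(1)$ and $\alpha\ge P(C=\infty)$.

(b) For large $t$ and $0<l\le t$, we have $w(t)\asymp1$ and $S_U(t)/S_U(t+l)-1\asymp l/t$. So (2.4) gives $t_{j+1}-t_j\asymp t_j^{1/2}$, whence $\sigma_j^2\asymp t_j^{3/2}S_U(t_j)$. The interval $[2^i,2^{i+1})$ thus contains of the order of $2^{i/2}$ points $t_j$, and for each of them $\sigma_j^2\asymp q_i=2^{3i/2}S_U(2^i)$. The series $\sum_i2^{i/2}e^{-\lambda/q_i}$ converges for all $\lambda$ if and only if $iq_i\to0$. It converges for some $\lambda$ if and only if $iq_i$ is bounded.

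(c) For $i\ge1$, let $F_U$ spread mass proportional to $i4^{-i}$ uniformly over $(2^i,2^i+1]$. On this interval $f\asymp i4^{-i}$. If the interval contains some $I_j$, then (2.4) is an equality for that $j$, and $r_j\gtrsim i4^{-i}$. Otherwise it meets at most two of the $I_j$, and one of them satisfies the same bound. In both cases $\sigma_j^2\gtrsim t_j^2r_j\gtrsim i$. The $\sigma_j$ are unbounded, so $\Sigma\equiv\infty$. □

For polynomial tails in situation (iii), the NPMLE still converges at the best possible rate. Fix $1<\gamma\le3/2$ and $L>1$. Let $G_0$ have density $(\gamma-1)x^{-\gamma}$ on $[1,\infty)$. Let $\mathcal P$ consist of the distributions $G\ll G_0$ with $L^{-1}\le dG/dG_0\le L$. On this class $S_U(t)\asymp t^{-\gamma}$ for $t\ge1$.

**Theorem 4.** *Let $0<EC<\infty$. As $k\to\infty$,*

$$\sup_{G\in\mathcal P}E\|\widehat G-G\|_\infty\asymp\inf_{\tilde G}\sup_{G\in\mathcal P}E\|\tilde G-G\|_\infty\asymp\Big(\frac{\log k}k\Big)^{(2\gamma-1)/(2\gamma+1)},$$

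*where the infimum is over all estimators.*

*Proof.* Implied constants depend only on $\gamma$, $L$ and $F_C$. The constant $M$ is chosen below.

*Upper bound.* Put

$$T_*=\Big(\frac k{M\log k}\Big)^{2/(2\gamma+1)},\qquad\varepsilon=T_*^{1/2-\gamma}.$$

Partition $(0,1]$ dyadically. For $T=1,2,4,\ldots$, divide $(T,2T]$ into

$$N_T=\big\lceil K_1\{1+\min(T^{1/2},T^{1-\gamma}/\varepsilon)\}\big\rceil$$

equal parts. On these parts $f\asymp T^{-\gamma}$, $w\asymp1$ and $r_j\asymp T^{-\gamma}/N_T$. For a large fixed $K_1$ the partition is $\varepsilon$-admissible: the first alternative in (4.8) holds when $T\le T_*$, and the second when $T>T_*$.

We have $N_T\lesssim T_*^{1/2}$ and $s_j^2\lesssim T^{1-\gamma}N_T$. On $(0,1]$ we have $r_j=0$ and $s_j^2\le t_j$. Hence

$$\sup_js_j^2\lesssim T_*^{3/2-\gamma}=\frac{k\varepsilon^2}{M\log k},\qquad\sum_js_j^2\lesssim1+\sum_TT^{1-\gamma}N_T^2\lesssim k.$$

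Recall that $\sum_{y\in\mathcal D}yf(y)\le2$, and note that $e^{-x/u}\le(2u/x)e^{-x/(2\bar u)}$ for $u\le\bar u$. It follows that $\Pi_{(0,\infty)}(k\varepsilon^2)\lesssim k^{1-M/K}$, with $K$ independent of $M$. Also $P(\|e\|_\infty>\varepsilon)\le2k^{-2M}$ by [8]. For large $M$, Proposition 1 gives $\|\widehat G-G\|_\infty\lesssim\varepsilon$ outside an event of probability $O(k^{-2})$. Since $\|\widehat G-G\|_\infty\le1$, the upper bound follows.

*Lower bound.* Put $T=(Mk/\log k)^{2/(2\gamma+1)}$, and divide $(T,2T]$ into $N=\lceil T^{1/2}\rceil$ equal parts. Apply Lemma 8 to each part, under $G_0$, to obtain $h^{(1)},\ldots,h^{(N)}$. With $\theta=1-1/L$, the distributions $dG_j=(1+\theta h^{(j)})\,dG_0$ belong to $\mathcal P$.

Each part has $\nu$-measure of order $T^{-\gamma-1/2}$. So, by Lemma 8, the uniform distances between $G_0,\ldots,G_N$ are at least of order $T^{1/2-\gamma}$. The Kullback–Leibler divergence of the sample under $G_j$ from the sample under $G_0$ is at most

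$$k\theta^2E(Qh^{(j)})^2\lesssim kT^{-\gamma-1/2}=\frac{\log k}M.$$

For large $M$ this is at most $(\log N)/16$. Under this bound, Fano's method ([13], Theorem 2.5) shows that any estimator errs by at least half the minimal distance, under one of $G_0,\ldots,G_N$, with probability bounded below by an absolute constant. □

## 8. Concluding remarks

The series (2.5) determines whether the unconditional NPMLE is uniformly root-$k$ consistent, and whether it converges weakly on the whole half-line. Neither bounded support nor a restriction such as $P(C=0)<1/2$ is needed. The condition that remains belongs to the sampling scheme, since no regular estimator can do without it.

Corollary 1 shows why a moment condition cannot replace the series. For Pareto-type tails the threshold lies at tail index $3/2$, while for clustered lifetimes no moment of order below $2$ suffices.

As in [4], we have assumed that $F_U$ is continuous, and we do not claim the criterion for distributions with atoms. The results concern $G$. The map from $G$ to $F_U$ gives little weight to long lifetimes and great weight to short ones, so uniform estimation of $F_U$ is a separate question.

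## APPENDIX

*Proof of Lemma 1.* Differentiate $k^{-1}$ times the logarithm of (2.3) at $\widehat G$, in the direction of a point mass at $x>0$. Maximality gives

$$\frac{H_{1k}\{x\}}{\widehat G\{x\}}+\frac{\hat c(x)}x\le1,\tag{A.1}$$

where the first term is zero if $H_{1k}\{x\}=0$. Thus $0\le\hat c(x)\le x$. By Fubini's theorem, the integral of the left side of (A.1) with respect to $\widehat G$ is

$$H_{1k}(\infty)+\int\hat f_-\,d\hat c=1.$$

Equality therefore holds in (A.1) at every atom of $\widehat G$. This is Vardi's score equation, and it is the first identity in (3.1). The second is the definition of $\hat c$. Subtracting (2.2) from (3.1) gives (3.2).

Next, $d\widehat G=(\hat w+\hat c)\,d\hat\nu=dH_{1k}+\hat c\,d\hat\nu$, while $d(\hat c\hat f)=dH_{0k}-\hat c\,d\hat\nu$. Hence $\widehat G=H_k-\hat c\hat f$. In the same way $G=H-cf$. Subtraction gives (3.3), since $\hat c=c-b$. □

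*Proof of Lemma 2.* Consider (3.4) for intervals to the right of $t$. For $p=\pm\eta$, let

$$M_k=\sup_u\,p\Big\{\int_{(t,u]}\frac{dH_{0k}}{f+p}-c(t,u]\Big\},$$

where $u=t$, or $u\in(t,\tau)$ with $f(u)+p>0$. Since $c$ is continuous and almost surely no observation equals $t$, the corresponding inequality in (3.4) holds for all types of interval when $M_k\le\eta\kappa$.

Let $N$ be an independent Poisson variable with mean $n$. Define $M^*$ as $M_n$, but from the first $N$ observations, each still given weight $1/n$. Their censored values form a Poisson process with intensity $nf\,dc$. Hence

$$e^{-np\,c(t,u]}\prod_{i\le N:\ \delta_i=0,\ t<Z_i\le u}\Big(1+\frac p{f(Z_i)}\Big)$$

is a nonnegative martingale in $u$ with mean one. Since $\log(1+p/f)\ge p/(f+p)$, the maximal inequality gives $P(M^*>x)\le e^{-nx}$.

We remove the Poisson sample size by the usual device for monotone events ([9], Chapter 5). Adding observations can only increase $M^*$ when $p>0$, and can only decrease it when $p<0$. Both $P(N\ge n)$ and $P(N\le n)$ are at least $1/2$. Therefore $P(M_n>x)\le2e^{-nx}$, and so $Ee^{nM_n/2}\le3$.

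Each $M_k$ is a supremum of sample means, which may be taken over a countable set. Thus $(M_k)$ is a reversed submartingale, and Doob's inequality gives

$$P\Big(\sup_{k\ge n}M_k>\eta\kappa\Big)\le3e^{-n\eta\kappa/2}.$$

Intervals to the left of $t$ are handled by running the Poisson process backward. For (3.5), replace $(H_{0k},f,c,\pm\eta)$ by $(H_{1k},w,\nu,\pm\kappa)$. Adding the eight bounds completes the proof. □
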